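# The range of a sensor in the event-triggered distributed Bayes filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the error bound of the event-triggered distributed Bayes filter of Battistelli, Chisci, Gao and Selvi must depend on the network. The target is a planar Gaussian random walk, the consensus weights are symmetric and bounded below, the number of consensus steps is fixed, and silent neighbors are flattened as the known stability theorem requires. Let $\tau\le1$ be the Kullback-Leibler threshold. Let $T$ be the time that the consensus random walk takes to go from node $i$ to a designated set of unit-variance sensors, and put $\Lambda_i=-\ln\mathbb E_i e^{-\sqrt\tau\,T}$. On every connected network of $N$ nodes, the long-run mean square error of node $i$, in the worst case over additional coarser sensors and with the best admissible flattening, is $\exp(\Theta(\Lambda_i)\pm O(\ln^{3/2}N))$. With high probability, the variance reported by the node obeys the same lower bound even without additional sensors. Both quantities therefore grow exponentially in $\tau^{1/4}$ times the hop distance, and the power $1/4$ is sharp. A periodic exchange that uses no more messages has error $O(N^3)$.

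## I. Introduction

Consensus on posteriors [2] is a standard method for *distributed state estimation*. Every node runs a Bayes filter and repeatedly replaces its density by a geometric mean of the densities in its neighborhood. In this way, an accurate sensor can serve nodes that lie many hops away.

Event-triggered versions of the method are meant to save energy. In [3], a node stays silent while its estimate and covariance remain close to those that its neighbors can predict. In [1], closeness is measured by the *Kullback-Leibler divergence* (KLD) with a threshold $\tau$, and the predicted density of a silent node is flattened by a factor $1+\delta$. The main theorem of [1] states that, in the linear-Gaussian case and under invertibility, observability and connectivity assumptions, the *mean square error* (MSE) stays bounded if $\delta$ is at least an explicit value $\delta^*(\tau)$. It does not say how large the bound is.

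Related work establishes boundedness under model uncertainty [4], consistency of a different KLD censoring rule [5], and upper bounds on the communication rate of a constrained filter [6]. A trigger that does not compare densities is proposed in [7]. To our knowledge, no lower bound in terms of the network has been given for the filter of [1].

In this paper, lower and upper bounds are proved for tracking a planar random walk. They hold on every connected network with symmetric weights bounded below, for $\tau\le1$ and a fixed number of consensus steps. Their exponents agree up to a constant factor and a term $O(\ln^{3/2}N)$. They have three consequences.

- At distance $d$ from the accurate sensors, the reported variance is, with high probability, at least $\exp(c\tau^{1/4}d-C\ln^{3/2}N)$ for every $\delta\ge\delta^*(\tau)$.
- If the distant node owns a suitably coarse sensor, its true MSE obeys the same bound. The node can then do worse than it would without any communication.
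- On a line with one accurate sensor at an end, polynomial worst-case error requires $\tau\le N^{-4}$, up to logarithmic factors, and this suffices.

It is clear that flattening attenuates information along a chain of silent nodes. The difficulty is that silence depends on the data, flattening itself provokes transmissions, and nothing is attenuated where all nodes transmit. We use the fact that a node can transmit twice in succession only if its density moves by about $\sqrt\tau$ in one step. Symmetric averaging cannot sustain such motion. This is made precise by a weak-type regularity estimate, whose proof adapts the obstacle decomposition of [8], [9], a form of the divisible sandpile [10]. The estimate is then used in a level-set iteration of De Giorgi type.

Section II specifies the model. Section III recalls the filter and describes how it weights the data. Section IV proves the error bounds. Section V expresses them through distances and compares the filter with periodic communication. Section VI concludes.

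## II. Distributed tracking with sensors of unequal quality

Consider a network with node set $\mathcal N$, $|\mathcal N|=N\ge2$, and a stochastic consensus matrix $\Pi=(\pi_{j,j'})$. There are $L\ge1$ consensus steps per sampling interval. The following assumptions hold throughout.

**A1.** The network is connected and $\Pi$ is symmetric. The diagonal entries of $\Pi$ and the weights of all edges are at least $\pi_0>0$. The other entries are zero.

**A2.** The state and the measurements lie in $\mathbb R^2$ and satisfy
$$x_{k+1}=x_k+w_k,\qquad y_k^j=x_k+v_k^j .$$
The vectors $x_0,w_k,v_k^j$ are independent centered Gaussians with covariances $I$, $I$ and $I/r_j$.

**A3.** The precision $r_j$ equals $1$ on a nonempty set $\mathcal B$ of *anchors*. Elsewhere $0\le r_j\le\rho\le1$, and $r_j=0$ denotes a node without a sensor.

These models satisfy the hypotheses of [1, Theorem 1]. The letters $c,C$ denote positive constants that depend only on $\pi_0$ and $L$ and may change from line to line. Since $N\ge2$, constant factors can be absorbed into $N^C$.

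Let $\mathbb P_j$ and $\mathbb E_j$ refer to the Markov chain with transition matrix $\Pi$ started at $j$, and let $T\ge0$ be its hitting time of $\mathcal B$. For a threshold $0<\tau\le1$, define
$$\varepsilon=\sqrt\tau,\qquad \Lambda_i=-\ln\mathbb E_i\,e^{-\varepsilon T}.$$

The commute time between neighbors $j,j'$ is at most $N/\pi_{j,j'}$ [11]. Summing along a path and using Jensen's inequality gives
$$\Lambda_i/\varepsilon\le\mathbb E_iT\le N^2/\pi_0. \tag{1}$$
For $s>0$, conditioning on the first step shows that $h^j=\mathbb E_je^{-sT}$ satisfies
$$h=1\ \text{ on }\mathcal B,\qquad \Pi h=e^sh\ \text{ off }\mathcal B. \tag{2}$$

## III. The event-triggered filter

Number the consensus steps of [1, Algorithm 2] consecutively as *rounds* $t=kL+\ell$, $0\le\ell<L$. All priors and reference densities are initialized to the law of $x_0$. Every density is then an isotropic Gaussian.

At the start of round $t$, node $j$ has a density with mean $m_t^j$ and covariance $I/\omega_t^j$. Its estimate and reported variance at time $k$ are
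$$\hat x^j_{k|k}=m^j_{kL},\qquad P_k^j=1/\omega^j_{kL}.$$
Its reference density, with parameters $(\bar m,\bar\omega)$, is its last transmitted density predicted to the current time. Indices are omitted when no confusion can arise.

With $\varphi(\lambda)=\lambda-1-\ln\lambda$, the node is silent exactly when the KLD satisfies
$$\varphi(\bar\omega/\omega)+\tfrac12\bar\omega\,|m-\bar m|^2\le\tau. \tag{3}$$
Its neighbors use $(\tilde m,\tilde\omega)=(m,\omega)$ if it transmits, and $(\tilde m,\tilde\omega)=(\bar m,\bar\omega/(1+\delta))$ otherwise. As in [1, Theorem 1], we require $\delta\ge\delta^*$, where $\delta^*=\delta^*(\tau)>0$ solves $\varphi(1+\delta^*)=2\tau$.

For an arbitrary origin $o\in\mathbb R^2$, put $u=\omega(m-o)$ and $\tilde u=\tilde\omega(\tilde m-o)$. The filter recursion is
$$(\omega,u)^j_{t+1}=\alpha_t^j\Big[\pi_{j,j}(\omega,u)_t^j+\sum_{j'\ne j}\pi_{j,j'}(\tilde\omega,\tilde u)_t^{j'}\Big]+\sigma^j_{t+1}. \tag{4}$$
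If $t+1=kL$, prediction and correction give $\alpha_t^j=1/(1+\omega_f)$ and $\sigma^j_{t+1}=r_j(1,y_k^j-o)$, where $\omega_f$ is the first component of the bracket. Otherwise $\alpha_t^j=1$ and $\sigma^j_{t+1}=0$.

Write $\tilde\omega=a\omega$ and $\tilde u=au+\xi$. A transmitting node has $a=1$ and $\xi=0$.

**Proposition 1.** A silent node satisfies
$$1-a\ge\varepsilon/4,\qquad |\xi|\le3(1-a)\sqrt{a\omega}, \tag{5}$$
and $\bar\omega\ge e^{-2\varepsilon}\omega$. If $\delta=\delta^*$, then also $a\ge e^{-6\varepsilon}$.

*Proof:* The functions $\varphi(1+x)/x^2$ and $\varphi(e^{-x})/x^2$ decrease for $x>0$. Since $\varphi(5)>2$ and $\varphi(e^{-2})>1$, we get $\delta^*\le4\varepsilon$ and, from (3), $\lambda:=\bar\omega/\omega\ge e^{-2\varepsilon}$. This proves the last two claims.

By convexity,
$$\tau\le\varphi(1+\delta^*)-\varphi(\lambda)\le\delta^*\Big(1-\frac{\lambda}{1+\delta^*}\Big)\le\delta^*(1-a).$$
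Hence $1-a\ge\tau/\delta^*\ge\varepsilon/4$. Finally, $2\tau=\varphi(1+\delta^*)\ge(\delta^*)^2/(2+2\delta^*)$, so (3) yields
$$|\xi|^2=\tilde\omega^2|\bar m-m|^2\le a\omega\,\frac{2\tau}{1+\delta^*}\le8a\omega\,(\tau/\delta^*)^2\le 8a\omega(1-a)^2 .\qquad\blacksquare$$

In particular $a\le1$, and (4) gives $0<\omega\le2$. At an anchor $\omega_{kL}\ge1$, so both $\omega$ and $\omega_f$ are always at least $\pi_0^L$.

### A. The weights of the data

A *datum* $\mu$ is a measurement, with value $y_\mu$, time $k_\mu$ and precision $r_\mu>0$. The common prior counts as one more datum, with $y_\mu=0$, $k_\mu=0$ and $r_\mu=1$. For every $k$, the vector $y_\mu-x_k$ is a centered Gaussian with covariance $(1/r_\mu+|k-k_\mu|)I$.

**Proposition 2.** In every realization, at node $j$ and round $t=kL+\ell$,
$$\omega=\sum_\mu\gamma(\mu),\qquad u=\sum_\mu\gamma(\mu)(y_\mu-o)+\eta,$$
where the sums run over $k_\mu\le k$, the weights $\gamma(\mu)$ are nonnegative, and:

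(a) $|\eta|\le6\sqrt\omega$;

(b) $\sum_\mu\gamma(\mu)(k-k_\mu)\le1$;

(c) $\gamma(\mu)\le r_\mu(\Pi^{t-k_\mu L})_{j,j'}$ if $\mu$ was measured at node $j'$;

(d) $\gamma(\mu)\le Cr_\mu e^{-c(k-k_\mu)/N^2}$.

*Proof:* With the realized values of $a$ and $\alpha$ held fixed, (4) is linear. This defines the weights, and $\eta$ collects the terms $\xi$. Claim (c) follows from $a,\alpha\le1$.

For (a), suppose that $|\eta|\le6\sqrt\omega$. Then
$$|a\eta+\xi|\le\big(6\sqrt a+3(1-a)\big)\sqrt{a\omega}\le6\sqrt{a\omega}.$$
The inequality is also preserved by convex combinations, by multiplying $(\omega,\eta)$ by $\alpha\le1$, and by increasing $\omega$.

The bound (b) holds initially and is preserved by fusion and correction. A prediction changes the value $S\le1$ of the sum into $(S+\omega_f)/(1+\omega_f)\le1$.

For (d), let $D$ be diagonal, with entries $1/(1+\pi_0^L)$ on $\mathcal B$ and $1$ elsewhere. Over one sampling interval, the vector of weights of a datum is multiplied by a nonnegative matrix that is entrywise at most $D\Pi^L$. By (1), with probability at least $\pi_0^L/2$ the chain reaches $\mathcal B$ within $2N^2/\pi_0$ steps and stays there until the next multiple of $L$. Thus all row sums of $(D\Pi^L)^n$ are at most $1-c$ for $n=\lceil2N^2/\pi_0\rceil+2$. Iterating gives (d). $\blacksquare$

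## IV. Error analysis

We first show that a linear consensus iteration with a small total input can make only a few large moves. The $\ell^2$ part of the argument is the standard maximal regularity estimate (see [12]). The splitting of the input is a time-dependent version of the decomposition in [8]–[10].

**Proposition 3.** Let $F_{t_0}=0$ and $F_{t+1}=\Pi F_t+f_t$ for $t_0\le t<t_1$. Then, for every $\lambda>0$,
$$\#\{(j,t):|F^j_{t+1}-F^j_t|>\lambda\}\le\frac C\lambda\sum_{j,t}|f_t^j| .$$

*Proof:* The eigenvalues $\theta$ of $\Pi$ lie in $[2\pi_0-1,1]$. On each eigenspace, the map from $f_t$ to $F_{t+1}-F_t$ has transfer function $(z-1)/(z-\theta)$. Its modulus on the unit circle is at most $2/(1+\theta)\le1/\pi_0$. Parseval's identity gives
$$\sum_{j,t}|F^j_{t+1}-F^j_t|^2\le\pi_0^{-2}\sum_{j,t}|f^j_t|^2. \tag{6}$$

By treating positive and negative parts separately, we may assume that $f\ge0$. Define, componentwise,
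$$z_{t_0}=0,\qquad g_t=\min\{\lambda,\Pi z_t+f_t\},\qquad z_{t+1}=\Pi z_t+f_t-g_t .$$
Then $z\ge0$ and $0\le g\le\lambda$. Since $\Pi$ preserves sums, $\sum g\le\sum f$.

If $z^j_{t+1}>0$, then $g^j_t=\lambda$. Hence $z$ has at most $2\lambda^{-1}\sum f$ nonzero increments. The sequence $F-z$ solves the same iteration with input $g$, and $\sum g^2\le\lambda\sum f$. By (6), at most $\pi_0^{-2}\lambda^{-1}\sum f$ of its increments exceed $\lambda$ in modulus. $\blacksquare$

The next proposition is the main step. It is deterministic and covers every transmission pattern that (3) can generate.

**Proposition 4.** There is $c_0\in(0,1)$, depending only on $\pi_0$, with the following property. Let $K\ge1$ and $s=c_0\varepsilon/K$. Suppose that numbers $H_t^j>0$, defined for $t_0\le t\le t_1$, satisfy:

**H1.** $H_{t+1}\le H_t\le e^sH_{t+1}$ at all nodes, and $\Pi H_t\le e^sH_{t+1}$ off $\mathcal B$.

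**H2.** $\omega\le H+s$ everywhere, and $\omega\le H$ on $\mathcal B$ and at $t=t_0$.

**H3.** $|u|\le K\sqrt{\omega+H}$ everywhere.

**H4.** $r_j\le sH_t^j$ and $r_j|y_k^j-o|\le s(H^j_t)^{1/2}$ for every sensor $j\notin\mathcal B$ and every $t=kL$ in the window.

Then, throughout the window,
$$\omega\le12\sqrt{N(t_1-t_0+1)}\;H^{7/8}.$$

*Proof:* Let $X(H)$ be the sum of $\omega^2$ over the points $(j,t)$ of the window with $\omega>H$. We shall show that
$$X(12H)\le Cc_0X(H). \tag{7}$$
Assume from the start that $c_0\le c_1:=1/20$.

*Step 1: truncation.* Fix $M>0$ and $b\in\mathbb R^2$ with $|b|\le\sqrt M/(8K)$. Put
$$G=\omega+b^\top u-M-2H,\qquad F=\max\{G,0\}.$$
By H3, $|b^\top u|\le(M+\omega+H)/4$, so
$$3\omega-5M-9H\le4G\le5\omega-3M-7H. \tag{8}$$
Thus $F>0$ implies $\omega>\max\{H,M/2\}$. In particular, $F$ vanishes on $\mathcal B$ and at $t_0$.

Inequality (8) also gives $M+\omega\le\frac83(F+M+2H)$. Hence, by (5),
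$$|b^\top\xi|\le\tfrac3{16}(1-a)(M+\omega)\le\tfrac12(1-a)(F+M+2H).$$
Consequently,
$$\tilde\omega+b^\top\tilde u-M-2H=aG-(1-a)(M+2H)+b^\top\xi\le F-\tfrac12(1-a)F .$$

Define
$$J_t^j=\tfrac12\sum_{j'\ne j}\pi_{j,j'}(1-a_t^{j'})F_t^{j'},$$
so that $0\le J_t\le\Pi F_t$. Since $0<\alpha\le1$, recursion (4) gives
$$G^j_{t+1}\le(\Pi F_t-J_t)^j+2(\Pi H_t-H_{t+1})^j+(1,b)^\top\sigma^j_{t+1}.$$
If $F^j_{t+1}>0$, then $j\notin\mathcal B$. By H1 and H4, the last two terms are then at most $5sH+s\sqrt{MH}/8\le6s\omega$, evaluated at $(j,t+1)$. Therefore
$$f_t:=F_{t+1}-\Pi F_t\le6s\,\omega_{t+1}\mathbf 1\{F_{t+1}>0\}-J_t .$$
This also holds where $F_{t+1}=0$, because $J_t\le\Pi F_t$.

Since $\sum_{j,t}f^j_t=\sum_jF^j_{t_1}\ge0$, summation yields
$$\sum_jF^j_{t_1}+\sum_{j,\,t<t_1}J_t^j\le S_M,\qquad\sum_{j,\,t<t_1}|f_t^j|\le2S_M, \tag{9}$$
where
$$S_M=6s\sum_{j,t}\omega\,\mathbf 1\{\omega>\max(H,M/2)\}.$$

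*Step 2: slow motion forces silence.* Let $\mathcal A_M$ be the set of points with $4M\le\omega<8M$ and $\omega>12H$. At such a point $t>t_0$, and (8) gives $F\ge M$.

We use three vectors $b$, namely zero and the two coordinate vectors multiplied by $\sqrt M/(8K)$. Set $\lambda=c_1\varepsilon M/K$. Call $(j,t)\in\mathcal A_M$ *slow* if $|F_t^j-F^j_{t-1}|\le\lambda$ for all three choices. By Proposition 3 and (9), at most $CS_M/\lambda$ points of $\mathcal A_M$ are not slow.

At a slow point, $F=G\ge M/2$ at both $t-1$ and $t$. Let $\Delta$ denote the increment between these rounds. By H1, $2|\Delta H|\le4sH_t\le3\lambda$. Comparing the three choices of $b$ gives
$$|\Delta\omega|\le4\lambda,\qquad|\Delta u|\le23c_1\varepsilon\sqrt M .$$
Moreover, $3M\le\omega_{t-1}\le9M$ and $|u_t|\le3K\sqrt M$. Hence
$$|\Delta m|=\Big|\frac{\Delta u}{\omega_{t-1}}-\frac{u_t\,\Delta\omega}{\omega_t\omega_{t-1}}\Big|\le\frac{9c_1\varepsilon}{\sqrt M}.$$
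By H2, $\omega_t\le12s/11$, and so $\omega_{t-1}\le2c_1\varepsilon$.

Suppose that node $j$ transmitted in round $t-1$. Then $\bar m_t=m_{t-1}$, and $\bar\omega_t$ equals either $\omega_{t-1}$ or $\omega_{t-1}/(1+\omega_{t-1})$. In both cases $|\bar\omega_t/\omega_t-1|\le3c_1\varepsilon$. Since $\varphi(1+x)\le x^2$ for $|x|\le1/2$, the left side of (3) is at most
$$\big(9+\tfrac12\cdot9\cdot81\big)c_1^2\tau<\tau .$$
Thus, at every slow point, node $j$ is silent in round $t-1$ or in round $t$.

*Step 3: counting.* Take $b=0$. A silent point before $t_1$ with $F\ge M/2$ contributes at least $\pi_0\varepsilon M/16$ to $\sum J$, and it accounts for at most two slow points. A point of $\mathcal A_M$ with $t=t_1$ contributes at least $M$ to $\sum_jF^j_{t_1}$. Together with (9) and Step 2, this gives
$$|\mathcal A_M|\le\frac{CKS_M}{\varepsilon M}\le\frac{Cc_0}M\sum_{j,t}\omega\,\mathbf 1\{\omega>\max(H,M/2)\}.$$
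Multiply by $64M^2$ and sum over all integer powers $M$ of $2$. Since $\sum_{M<2\omega}M\le4\omega$, inequality (7) follows.

*Step 4: iteration.* Choose $c_0$ so that the factor in (7) is at most $12^{-14}$. Conditions H1–H4 remain true when $H$ is multiplied by $12$. With $V=N(t_1-t_0+1)$, we obtain $X(12^nH)\le4V\,12^{-14n}$ for every integer $n\ge0$. At every point, therefore,
$$\omega\le\max\{12^nH,\ 2\sqrt V\,12^{-7n}\}.$$
If $H\le1$, take the least $n$ with $12^n\ge H^{-1/8}$. If $H>1$, use $\omega\le2$. $\blacksquare$

We can now prove the lower bound. Proposition 4 is applied twice. The first application has $K$ of order $\sqrt{\ln N}$. It makes the information so small that the second can use a constant $K$.

**Theorem 1.** Let A1–A3 hold, with $0<\tau\le1$ and $\delta\ge\delta^*(\tau)$. There are constants $c,C,C_*$, depending only on $\pi_0$ and $L$, such that the following holds whenever $\Lambda_i\ge C_*\ln^{3/2}N$ and $k\ge N^2/\pi_0$.

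(a) With probability at least $1-1/N$,
$$P_k^i\ge N^{-C}\big(e^{-c\Lambda_i}+\rho\big)^{-7/8}.$$

(b) If $r_i=\rho=1/R$ with $1\le R\le e^{c\Lambda_i}$, then
$$\mathbb E|\hat x^i_{k|k}-x_k|^2\ge N^{-C}R^{3/4}.$$

*Proof:* The constant $C_*$ is chosen last, and no other constant depends on it. We may assume that $\Lambda_i\ge12L$. Choose a multiple $W$ of $L$ with
$$\frac{\Lambda_i}{12\varepsilon}\le W\le\frac{\Lambda_i}{6\varepsilon}.$$
By (1), both $6W$ and $1/\varepsilon$ are at most $N^2/\pi_0$. Put
$$t_1=kL,\qquad k_0=k-3W/L,\qquad o=x_{k_0},\qquad p^j=\mathbb P_j(T\le3W).$$

*Step 1: the noise.* Let $n_\mu=|k_\mu-k_0|$. We work on the event that, for every datum,
$$|y_\mu-o|^2\le8\,(1/r_\mu+n_\mu)\ln\big(N(2+n_\mu)\big). \tag{10}$$
The squared norm of a standard planar Gaussian exceeds $x$ with probability $e^{-x/2}$. Thus (10) fails with probability at most $2(N+1)N^{-4}\sum_{n\ge2}n^{-4}\le1/N$.

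Fix a node $j$ and a round $t\in[t_1-2W,t_1]$. Split the sum $\sum_\mu\gamma(\mu)|y_\mu-o|$ of Proposition 2 into four parts. Here $C_1$ is a large constant.

1. Data with $n_\mu>C_1N^5$ predate $k_0$. By (d) and (10), they contribute at most $e^{-N^2/\pi_0}\le e^{-W}$.
2. The other measurements of non-anchor nodes have $\gamma(\mu)\le r_\mu\le\rho$ by (c). They contribute at most $N^C\sqrt\rho$.
3. Anchor measurements with $k_\mu>k_0$ have total weight at most $3Wp^j$ by (c). They contribute at most $N^Cp^j$.
4. The remaining data have $k_\mu\le k_0$ and $|y_\mu-o|\le C\sqrt{(1+n_\mu)\ln N}\le N^C$. They contribute at most $N^C\omega$. By (b), $\omega\le2$ and the Cauchy-Schwarz inequality, they also contribute at most $C_2\sqrt{\omega\ln N}$ for a constant $C_2$.

Hence, for some $Z=N^C\ge3W$,
$$|u|\le6\sqrt\omega+\min\{C_2\sqrt{\omega\ln N},\,Z\omega\}+Zp^j+Z\sqrt\rho+e^{-W}. \tag{11}$$

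By (b), the data with $k_\mu\le k_0$ have total weight at most $L/W$. Applying (c) to the others gives
$$\omega\le L/W+Z(p^j+\rho). \tag{12}$$
After enlarging $Z$, (10) also gives
$$r_j|y^j_{k'}-o|\le Z\sqrt\rho\qquad(j\notin\mathcal B,\ k_0\le k'\le k). \tag{13}$$

*Step 2: two barriers.* Set $K_1=10+C_2\sqrt{\ln N}$ and $K_2=10$. For $\nu=1,2$, define
$$s_\nu=c_0\varepsilon/K_\nu,\qquad g_\nu^j=\mathbb E_je^{s_\nu(3W-T)}\ge p^j .$$
The $\nu$th window is $[t^{(\nu)},t_1]$, where $t^{(1)}=t_1-2W$ and $t^{(2)}=t_1-W$. On it we use
$$H_t^j=Y_\nu g_\nu^j+2e^{-s_\nu(t-t^{(\nu)})}+Y_1\rho .$$
Here $Y_1=(Z/s_1)^2\le N^C$, and $Y_2\ge Y_1$ is specified below.

Note that $s_1W\ge cC_*\ln N$. For large $C_*$ this gives $L/W\le s_1\le s_2$. For both barriers, H1 follows from (2), H2 from (12) and $\omega\le2$, and H4 from (13). Moreover, each of the last three terms of (11) is at most $\sqrt H$.

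*Step 3: first application.* For $\nu=1$, (11) gives H3. Proposition 4 yields
$$\omega_t^j\le N^C\big(g_1^j+e^{-s_1W}+\rho\big)^{7/8}\qquad(t_1-W\le t\le t_1).$$
Choose $C_3$ so that the right side is at most $Z^{-2}$ whenever all three summands are at most $N^{-C_3}$. The second summand has this size if $C_*$ is large. We may assume the same for $\rho$, since otherwise (a) follows from $P_k^i\ge1/2$.

*Step 4: second application.* Put
$$Y_2=4Y_1N^{C_3K_1/10}\le\exp(C\ln^{3/2}N),$$
and consider a point of the second window. If $g_1^j\le N^{-C_3}$, Step 3 gives $Z\omega\le\sqrt\omega$. Otherwise, Jensen's inequality gives
$$g_2^j\ge(g_1^j)^{K_1/10}\ge N^{-C_3K_1/10},$$
so $H\ge4Z^2$ and $Z\omega\le\sqrt H$. In either case, (11) implies H3 with $K=10$.

Jensen's inequality also gives
$$g_2^i\le e^{3s_2W-s_2\Lambda_i/\varepsilon}\le e^{-3s_2W}.$$
Since $s_2W\ge c_0\Lambda_i/120$, we have $Y_2\le e^{s_2W}$ for large $C_*$. Hence
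$$H^i_{t_1}\le3e^{-c_0\Lambda_i/120}+Y_1\rho ,$$
and Proposition 4 proves (a).

*Step 5: the true error.* The variance $P_k^i$ is determined by the data collected before time $k$. The correction step gives
$$\hat x^i_{k|k}-x_k=\zeta+P_k^iv_k^i/R,$$
where the pair $(\zeta,P_k^i)$ is independent of $v_k^i$. The MSE is therefore at least $2\,\mathbb E[(P_k^i)^2]/R$. By (a), $P_k^i\ge N^{-C}(R/2)^{7/8}$ with probability at least $1/2$. This proves (b). $\blacksquare$

With $\rho=0$, part (a) shows that the reported variance is exponentially large in $\Lambda_i$, although every noise covariance in the model is the identity. Part (b) shows that this is not harmless caution, because the node then trusts its own coarse measurements far too much. A Kalman filter using only those measurements has steady-state MSE below $2\sqrt R$. Once $R$ exceeds a fixed power of $N$, the node in part (b) would do better alone.

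**Remark 1.** Adaptive thresholds are suggested in [1]. Theorem 1 remains valid if each node causally chooses a threshold $\tau_t^j\ge\tau$ in each round and is flattened with $\delta_t^j\ge\delta^*(\tau_t^j)$. Indeed, the proof uses only (5) and the fact that a KLD below $\tau$ causes silence. The bounds $1-a\ge\tau'/\delta^*(\tau')$ and $|\xi|\le3(1-a)\sqrt{a\omega}$ in the proof of Proposition 1 hold for every threshold $\tau'>0$. The ratio $\tau'/\delta^*(\tau')$ increases with $\tau'$ by convexity of $\varphi$.

The exponent in Theorem 1 has the right order on every network.

**Theorem 2.** Let A1–A3 hold, with $0<\tau\le1$ and $\delta=\delta^*(\tau)$. Then, for all $i$ and $k$,
$$P_k^i\le CN^2e^{7\Lambda_i}\ \text{ in every realization},\qquad\mathbb E|\hat x^i_{k|k}-x_k|^2\le N^Ce^{7\Lambda_i}.$$

*Proof:* Put $\varepsilon'=\max\{\varepsilon,N^{-2}\}$, $h^j=\mathbb E_je^{-7\varepsilon'T}$ and $\kappa=\pi_0^L\varepsilon'/3$. We claim that $\omega_t\ge\kappa h$ for every $t$. This is true at $t=0$ and at the anchors.

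Suppose that it holds at round $t$, and let $j\notin\mathcal B$. By Proposition 1 and (2), the fused information at $j$ is at least $x=\kappa e^{\varepsilon'}h^j$, and $x\le\varepsilon'$. Hence
$$\omega^j_{t+1}\ge\frac x{1+x}\ge xe^{-\varepsilon'}=\kappa h^j,$$
which proves the claim. Jensen's inequality and (1) give $h^i\ge\min\{e^{-7\Lambda_i},e^{-7/\pi_0}\}$. The first bound follows.

Now take $o=x_k$ in Proposition 2. Combining (a), (d) and $\gamma(\mu)\le\sqrt{\omega\gamma(\mu)}$ gives
$$|\hat x^i_{k|k}-x_k|\le\sqrt{P_k^i}\,\Big(6+C\sum_\mu e^{-c(k-k_\mu)/N^2}\sqrt{r_\mu}\,|y_\mu-x_k|\Big).$$
Since $\mathbb E[r_\mu|y_\mu-x_k|^2]\le2(1+k-k_\mu)$, the bracket has $L^2$ norm at most $N^C$. $\blacksquare$

To combine the theorems, define for $i\notin\mathcal B$
$$\mathcal E_i=\sup_{r_j\in[0,1],\ j\notin\mathcal B}\ \ \inf_{\delta\ge\delta^*(\tau)}\ \ \limsup_{k\to\infty}\ \mathbb E|\hat x^i_{k|k}-x_k|^2 .$$
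This is the best bound that the anchors can guarantee regardless of the other sensors, even when $\delta$ is tuned to those sensors.

**Corollary 1.** Under A1–A3 and for $0<\tau\le1$,
$$c\Lambda_i-C\ln^{3/2}N\ \le\ \ln\mathcal E_i\ \le\ 7\Lambda_i+C\ln N .$$

*Proof:* The upper bound is Theorem 2. If $\Lambda_i\ge C_*\ln^{3/2}N$, apply Theorem 1(b) with $R=e^{c\Lambda_i}$. Otherwise take $r_i=1$. The decomposition in Step 5 of that proof, with $P_k^i\ge1/2$, gives $\mathcal E_i\ge1/2$. $\blacksquare$

## V. Performance evaluation

In this section, the bounds are evaluated in terms of the hop distance $d_i$ from node $i$ to the anchors. By the *line* we mean the path with nodes $0,\dots,N-1$, edge weights $1/3$, and the single anchor $0$.

**Proposition 5.** Under A1, $\Lambda_i\ge\tau^{1/4}d_i-\ln(4N^3)$. On the line, also $\Lambda_i\le3\tau^{1/4}d_i$.

*Proof:* For the first bound we may assume that $\tau^{1/4}d_i\ge1$, so that $\varepsilon\ge N^{-2}$. The Varopoulos-Carne inequality [11] states that a symmetric stochastic matrix satisfies $(\Pi^t)_{i,j}\le2e^{-d(i,j)^2/(2t)}$, where $d(i,j)$ is the graph distance. Since $\varepsilon t/2+d_i^2/(2t)\ge d_i\sqrt\varepsilon$,
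$$\mathbb E_ie^{-\varepsilon T}\le2N\sum_{t\ge1}e^{-\varepsilon t-d_i^2/(2t)}\le\frac{4N}\varepsilon\,e^{-d_i\sqrt\varepsilon}.$$

On the line, the function $f(j)=e^{-3j\sqrt\varepsilon}$ satisfies $\Pi f\ge(1+3\varepsilon)f\ge e^\varepsilon f$ off the anchor. Thus $e^{-\varepsilon t}f$, evaluated along the chain up to time $T$, is a bounded submartingale. Optional stopping gives $\mathbb E_ie^{-\varepsilon T}\ge f(i)$. $\blacksquare$

On the line, therefore,
$$\ln\mathcal E_i=\Theta(\tau^{1/4}d_i)\pm O(\ln^{3/2}N).$$
At the last node, $\mathcal E_i$ is polynomial in $N$ if $\tau\le N^{-4}\ln^4N$. It is superpolynomial if $CN^{-4}\ln^6N\le\tau\le1$, and it is $e^{\Theta(N)}$ for each fixed $\tau\le1$.

In the simulations of [1], event triggering outperforms periodic transmission at the same rate. For comparison, consider the following periodic scheme. At every $q$th sampling time, all nodes transmit and perform one ordinary consensus step. At all other times they only predict and correct. The case $q=1$ is the full-rate filter of [2].

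**Proposition 6.** Under A1–A3, the periodic scheme has MSE at most $CqN^2$ at every node and time. There is a period $q=O(N)$ for which its long-run number of messages per sampling interval is at most the expected number for the event-triggered filter, for every $\tau\le1$ and $\delta\ge\delta^*(\tau)$.

*Proof:* The variances of the periodic scheme are deterministic. The inequality $\mathbb E|\hat x-x|^2\le2P$ is preserved by prediction and correction, and by fusion because of Jensen's inequality. This is the usual consistency of covariance intersection [2], [13].

A harmonic mean does not exceed the arithmetic mean, so $P_{(n+1)q}\le\Pi P_{nq}+q$. Also $P\le1$ at time $0$ and at the anchors. Induction gives $P^j_{nq}\le1+q\,\mathbb E_jT$. Between exchanges, the largest variance increases by at most $q$. The first claim now follows from (1).

In the event-triggered filter, an anchor has $1\le\omega_{kL}\le2$. By Proposition 1 and (3), silence in round $kL$ requires $|m-\bar m|^2\le2e^2$. Given $x_k$ and the earlier data, $\bar m$ is fixed, while $m$ is Gaussian with covariance $I/\omega^2\ge I/4$. The anchor therefore transmits with probability at least an absolute constant $p_0>0$. Take $q=\lceil N/p_0\rceil$. $\blacksquare$

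On a long line with a fixed threshold, periodic exchange thus has worst-case MSE $O(N^3)$. The event-triggered filter sends at least as many messages on average and has worst-case MSE $e^{\Theta(N)}$.

## VI. Conclusion

For a planar random walk tracked over a network with symmetric weights bounded below, the worst-case size of the bound in the stability theorem of [1] is governed by the Laplace transform of the hitting time of the anchors, evaluated at $\sqrt\tau$. No admissible flattening, and no adaptation of the threshold above a positive floor, removes the resulting exponential dependence on distance.

Two questions are not settled here:

1. Does the same attenuation occur for $\delta<\delta^*(\tau)$, outside the range covered by [1]?
2. Is the true MSE also exponential when the anchors are the only sensors? For that case we have proved the lower bound only for the reported variance.

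## References

[1] G. Battistelli, L. Chisci, L. Gao, and D. Selvi, "Event-triggered distributed Bayes filter," arXiv:1902.09825, 2019.

[2] G. Battistelli and L. Chisci, "Kullback-Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[3] G. Battistelli, L. Chisci, and D. Selvi, "A distributed Kalman filter with event-triggered communication and guaranteed stability," *Automatica*, vol. 93, pp. 75–82, 2018.

[4] D. Ghion and M. Zorzi, "Robust distributed Kalman filtering with event-triggered communication," arXiv:2209.04219, 2022.

[5] M. Calvo-Fullana and J. P. How, "Distributed filtering with value of information censoring," arXiv:2204.00474, 2022.

[6] X. He et al., "Distributed Kalman filters with state equality constraints: time-based and event-triggered communications," arXiv:1711.05010, 2017.

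[7] Y. Xia, K.-C. Chang, X. Qiu, L. Gao, C. Yang, and T. Yuan, "Event-triggered distributed target tracking via PRIMEX," arXiv:2604.21618, 2026.

[8] Y. Ouyang, D. Spector, and C. B. Stockdale, "A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$," arXiv:2608.18068, 2026.

[9] Z. Wang, "Endpoint Riesz transforms on normalized graphs," arXiv:2609.28531, 2026.

[10] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, vol. 30, 2009.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016, Chapters 2 and 13.

[12] S. Blunck, "Maximal regularity of discrete and continuous time evolution equations," *Studia Mathematica*, vol. 146, 2001.

[13] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conference*, pp. 2369–2373, 1997.
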